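# A short proof of superlinear convergence for a regularized SQP method at a noncritical multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the local convergence theorem of Arreckx and Orban for their regularized SQP method, with Hessian approximations, inexact steps and no constraint qualification. One linear inequality yields both the error bound and the step estimate. As in the original, the iterates are assumed to converge, and the Hessian approximations satisfy boundedness, curvature and Dennis–Moré-type conditions. We make explicit two further conditions that the original proof uses: the limiting multiplier is noncritical, and the residual of the linear system is bounded by a power greater than one of the optimality residual. Examples show that neither follows from the printed hypotheses and that the theorem fails if either is omitted.

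**Keywords:** Stabilized sequential quadratic programming, degenerate constraints, noncritical multiplier, superlinear convergence

## 1 Introduction

This note concerns the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\ f(x)\quad\text{subject to}\ c(x)=0, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$, $c:\mathbb{R}^n\to\mathbb{R}^m$, and the constraint gradients may be linearly dependent at a solution. Arreckx and Orban [1] solve (1) by a regularized sequential quadratic programming (SQP) method. Their main theorem says that the trial steps are eventually accepted and that the distance to the primal-dual solution set tends to zero with Q-order $1+\min(\beta_1,\beta_2)$. Here $\beta_1$ measures the accuracy of the Hessian approximations and $\beta_2$ that of the linear solves. Our aim is a simple proof of that result, [1, Theorem 7], together with its companions [1, Theorems 5 and 6, Corollaries 2–4].

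The printed statement needs two corrections. Its proof uses that the limiting multiplier is noncritical, a condition weaker than second-order sufficiency. It also uses that the residual of the linear system is $O(\delta_k^{1+\beta_2})$, where $\delta_k$ is the optimality residual. We state both as assumptions and show by counterexamples that neither can be dropped. With exact Hessians and exact solves, both follow from the hypotheses of [1]. We obtain the same conclusions at the same rates, and we remove a condition on the acceptance tolerances.

The proof rests on one observation. The unregularized Karush–Kuhn–Tucker (KKT) matrix, with the Jacobian frozen at the solution, controls every direction except those along the multiplier set. Applied to the error, this gives the error bound. Applied to the step, it controls all but one component, and that component is read off from the linearized constraints.

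### Related Work

Stabilized SQP is due to Wright [11]. Hager [6] and Fernández and Solodov [4] weakened the hypotheses for its local convergence, and Fernández [3] treated quasi-Newton updates under second-order sufficiency. For equality constraints, Izmailov and Solodov [8] showed that noncriticality suffices and is equivalent to a local error bound. The sequence of error bound, step bound and contraction is that of Fischer's framework [5], which also underlies the recent extension [7]. Wu, Wang and Hu [12] derive a bound on exact steps near the solution from a primal error bound. Several of these works cover inequalities and prove convergence from nearby starting points, which neither [1] nor this note does. Orban and Siqueira [10] adapt [1] to constrained least squares under a second-order sufficient condition.

The closest argument is that of [1], which follows [8] for the error bound and [11] for the step. We take from it, and hence from Wright, the idea of isolating the part of the dual step in the nullspace of the transposed Jacobian. We also take the observation that the corresponding part of $c$ is of second order. Izmailov and Uskov [9] use projection onto that subspace for algorithmic purposes. Our Lemma 1 is standard linear algebra, and the statement of our Lemma 2 is known from [8]. Our contribution is to derive the whole analysis from Lemma 1. No outside result beyond elementary calculus and linear algebra is used.

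### Notation

Norms are Euclidean unless they carry a subscript. Constants in $O(\cdot)$ do not depend on $k$, and $a_k=\Theta(b_k)$ means that each sequence is $O(\cdot)$ of the other. We write $J$ for the Jacobian of $c$ and set

$$w:=(x,y),\qquad L(w):=f(x)-c(x)^Ty,\qquad F(w):=(\nabla_xL(w),\,c(x)).$$

We also use $\|F(w)\|_*:=\|\nabla_xL(w)\|+\|c(x)\|$, $c_k:=c(x_k)$ and $J_k:=J(x_k)$.

Section 2 recalls the method, and Section 3 contains the complete proof. Section 4, on which the proof does not depend, justifies the two corrections. Section 5 compares the argument with earlier ones.

## 2 Main algorithm

Fix $\theta\in(0,1)$. At an iterate $w_k$ with $F(w_k)\neq0$, Algorithm 1 of [1] selects a symmetric matrix $H_k$ and parameters $\delta_k,\epsilon_k>0$. It then computes a step $\Delta w=(\Delta x,\Delta y)$, whose index $k$ we omit, satisfying

$$H_k\Delta x-J_k^T\Delta y=-\nabla_xL(w_k), \tag{2a}$$

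$$J_k\Delta x+\delta_k\Delta y=-c_k+r_k. \tag{2b}$$

The vector $r_k$ is the residual left by the linear solver. As in the local analysis of [1], the primal regularization parameter is zero.

Let $w_k^+:=w_k+\Delta w$. The step is accepted, meaning $w_{k+1}=w_k^+$, if

$$\|F(w_k^+)\|_*\le\theta\|F(w_k)\|_*+\epsilon_k. \tag{3}$$

Otherwise an inner iteration supplies $w_{k+1}$. Our proof uses no property of the inner iteration.

## 3 Local convergence

We consider an infinite sequence of iterates. The first six assumptions are Assumptions 5.1–5.6 of [1].

**Assumption 3.1** *The iterates have a limit $w^*=(x^*,y^*)$, and $F(w^*)=0$.*

**Assumption 3.2** *The second derivatives of $f$ and $c$ exist and are locally Lipschitz.*

**Assumption 3.3** *$\delta_k=\|F(w_k)\|$.*

In particular, $\delta_k\to0$. Put $A:=J(x^*)$ and $W:=\nabla^2_{xx}L(w^*)$.

**Assumption 3.4** *For some $\kappa>0$ and all $k$, $\|H_k\|\le\kappa$.*

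**Assumption 3.5** *For some $\eta>0$ and all large $k$, $u^TH_ku\ge\eta\|u\|^2$ whenever $Au=0$.*

**Assumption 3.6** *For some $\beta_1\in(0,1]$, $(H_k-W)\Delta x=O(\|\Delta x\|^{1+\beta_1})$.*

Call a matrix $H$ *noncritical* if $Au=0$ and $Hu=A^Tv$ together imply $u=0$. These two equations give $u^THu=0$, so every matrix that is positive definite on $\operatorname{Null}(A)$ is noncritical. The next two assumptions are the properties used in the proofs of [1, Theorem 5] and [1, Lemma 3], respectively.

**Assumption 3.7** *For some $\beta_2\in(0,1]$, $r_k=O(\delta_k^{1+\beta_2})$.*

**Assumption 3.8** *The matrix $W$ is noncritical.*

In the terminology of [8], Assumption 3.8 says that $y^*$ is a noncritical multiplier. It holds under second-order sufficiency, and it follows from Assumption 3.5 whenever $H_k\to W$.

Let $Q$ be the orthogonal projector onto $\operatorname{Null}(A^T)$, so that $A^TQ=0$ and $QA=0$. Define

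$$M(H):=\begin{bmatrix}H&-A^T\\A&0\end{bmatrix},\qquad \Pi:=\begin{bmatrix}I&0\\0&I-Q\end{bmatrix}.$$

The KKT points with primal part $x^*$ form the affine set $\mathcal S=\{x^*\}\times(y^*+\operatorname{Null}(A^T))$. Hence

$$d_k:=\operatorname{dist}(w_k,\mathcal S)=\|\Pi(w_k-w^*)\|\ \ge\ \|x_k-x^*\|.$$

**Lemma 1** *For every compact set $\mathcal H$ of noncritical matrices, there is $C>0$ such that*

$$C^{-1}\|\Pi z\|\le\|M(H)z\|\le C\|\Pi z\|\qquad\text{for all } H\in\mathcal H,\ z\in\mathbb{R}^{n+m}.$$

**Proof.** Since $M(H)=M(H)\Pi$, it suffices to consider unit vectors $z=(u,v)$ with $Qv=0$. If $M(H)z=0$, noncriticality gives $u=0$. Then $A^Tv=0$, so $v=Qv=0$, which is impossible. Thus $\|M(H)z\|$ is a positive continuous function on a compact set of pairs $(H,z)$. □

The lemma applies to $\{W\}$. It also applies to the compact set of all matrices obeying the bounds in Assumptions 3.4 and 3.5, which contains $H_k$ for large $k$.

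We now express both $F$ and the step in terms of $M$. With $e:=x-x^*$, Assumption 3.2 gives

$$\nabla_xL(x,y^*)=We+O(\|e\|^2),\qquad c(x)=Ae+O(\|e\|^2),\qquad J(x)=A+O(\|e\|). \tag{4}$$

Because $\nabla_xL(w)=\nabla_xL(x,y^*)-J(x)^T(y-y^*)$, it follows that

$$F(w)=M(W)(w-w^*)+O(\|x-x^*\|\,\|w-w^*\|)\qquad\text{as } w\to w^*. \tag{5}$$

Substituting $J_k=A+O(d_k)$ in (2) gives

$$F(w_k)+M(H_k)\Delta w=O\big(\|r_k\|+(\delta_k+d_k)\|\Delta w\|\big). \tag{6}$$

The next two results come from applying Lemma 1 to (5) and to (6).

**Lemma 2 (Error bound)** *Under Assumptions 3.1–3.3 and 3.8, $d_k=\Theta(\delta_k)$.*

**Proof.** Take $w=w_k$ in (5). The linear term has norm $\Theta(d_k)$ by Lemma 1, and the remainder is $o(d_k)$. □

**Lemma 3 (Step bound)** *Under Assumptions 3.1–3.5, 3.7 and 3.8, $\Delta x=O(\delta_k)$ and $\Delta w=O(\delta_k^{\beta_2})$.*

**Proof.** By (6) and Lemmas 1 and 2,

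$$\|\Delta x\|\le\|\Pi\Delta w\|=O(\delta_k+\delta_k\|\Delta w\|). \tag{7}$$

Since $QA=0$, (4) and Lemma 2 give $Qc_k=O(\delta_k^2)$ and $QJ_k=O(\delta_k)$. Multiplying (2b) by $\delta_k^{-1}Q$, we find

$$Q\Delta y=\delta_k^{-1}(Qr_k-Qc_k-QJ_k\Delta x)=O(\delta_k^{\beta_2}+\|\Delta x\|).$$

Together with (7), this yields

$$\|\Delta w\|\le\|\Pi\Delta w\|+\|Q\Delta y\|=O(\delta_k^{\beta_2}+\delta_k\|\Delta w\|).$$

As $\delta_k\to0$, the last term can be absorbed on the left. Thus $\Delta w=O(\delta_k^{\beta_2})$, and (7) then gives $\Delta x=O(\delta_k)$. □

The same proof works for $\beta_2=0$, a case included in [1, Theorem 5].

**Theorem 1 (Superlinear convergence)** *Let Assumptions 3.1–3.8 hold and set $\beta:=\min(\beta_1,\beta_2)$. For any choice of tolerances $\epsilon_k>0$, the step is accepted for all large $k$, and*

$$\delta_{k+1}=O(\delta_k^{1+\beta}),\qquad d_{k+1}=O(d_k^{1+\beta}),\qquad \|w_k-w^*\|=O(\delta_k^{\beta_2}).$$

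**Proof.** By Lemmas 2 and 3, $w_k^+\to w^*$, and both $x_k$ and $x_k+\Delta x$ lie within $O(\delta_k)$ of $x^*$. Subtracting (5) at $w_k$ from (5) at $w_k^+$ gives

$$F(w_k^+)=F(w_k)+M(W)\Delta w+O\big(\delta_k\|w_k-w^*\|+\delta_k\|\Delta w\|\big).$$

Now $M(W)\Delta w=M(H_k)\Delta w+((W-H_k)\Delta x,\,0)$. By (6), Assumption 3.7 and the same two lemmas,

$$\|F(w_k^+)\|\le\|(H_k-W)\Delta x\|+O\big(\delta_k^{1+\beta_2}+\delta_k\|w_k-w^*\|\big). \tag{8}$$

The first term on the right is $O(\delta_k^{1+\beta_1})$ by Assumption 3.6, so the whole right-hand side is $o(\delta_k)$. Hence, for all large $k$, (3) holds and $\delta_{k+1}=\|F(w_k^+)\|\le\delta_k/2$. Summing a geometric series,

$$\|w_k-w^*\|\le\sum_{j\ge k}\|w_{j+1}-w_j\|=O\Big(\sum_{j\ge k}\delta_j^{\beta_2}\Big)=O(\delta_k^{\beta_2}).$$

Inserting this in (8) gives $\delta_{k+1}=O(\delta_k^{1+\beta})$. Lemma 2 transfers the estimate to $d_k$. □

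**Corollary 1** *If Assumptions 3.1–3.8 hold with $\beta_2=1$, then $\|w_k-w^*\|=\Theta(\delta_k)$ and $\|w_{k+1}-w^*\|=O(\|w_k-w^*\|^{1+\beta_1})$. The convergence is Q-quadratic when $\beta_1=1$.*

**Proof.** We have $d_k\le\|w_k-w^*\|=O(\delta_k)=O(d_k)$, so the three quantities have the same order. Apply Theorem 1. □

Suppose finally that Assumption 3.6 is weakened to the Dennis–Moré condition $(H_k-W)\Delta x=o(\|\Delta x\|)$ of [2]. The right-hand side of (8) is still $o(\delta_k)$, so the acceptance and summation arguments are unchanged. We obtain $\delta_{k+1}=o(\delta_k)$ and $d_{k+1}=o(d_k)$. If $\beta_2=1$, we also obtain $\|w_{k+1}-w^*\|=o(\|w_k-w^*\|)$.

## 4 Necessity of the two corrections

### 4.1 Inexact system solves

In place of Assumption 3.7, [1] imposes its Termination Test 3. With the convention $\|u\|_H^2=u^THu$ adopted there, the test reads

$$\delta_k^{-1/2}\|r_k\|\le\mu\min(1,\delta_k^{\beta_2})\,\|b_k\|_{H_k^{-1}},\qquad b_k:=-\nabla_xL(w_k)-\delta_k^{-1}J_k^Tc_k, \tag{9}$$

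where $\mu>0$. For inexact solves, [1] takes $H_k$ uniformly positive definite, and then $\|b_k\|_{H_k^{-1}}=O(1)$.

If the left-hand side of (9) is replaced by $\delta_k^{-1}\|r_k\|$, which is how that norm is handled in [1, (28)], the test implies Assumption 3.7. As printed, it gives only $r_k=O(\delta_k^{1/2+\beta_2})$. Theorem 1 then applies with $\beta_2-\frac12$ in place of $\beta_2$, provided $\beta_2>\frac12$. At $\beta_2=\frac12$, superlinear convergence can fail.

**Example 1** Let $n=m=1$, $f(x)=x^2/2$, $c(x)=x$ and $H_k=W=1$. Take $\beta_2=1/2$, $\mu=1/5$, $\theta=0.99$ and $\epsilon_k=10^3\delta_k$, as in the implementation of [1]. At $w_k=(t_k,t_k)$ with $0<t_k\le1/10$, we have $\delta_k=t_k$ and $b_k=-1$, so (9) admits $r_k=t_k/5$. Then (2) gives $w_k^+=(t_{k+1},t_{k+1})$, where

$$t_{k+1}=t_k\,\frac{1/5+t_k}{1+t_k}.$$

Every step is accepted, and Assumptions 3.1–3.6 and 3.8 hold with $w^*=0$. However, $d_{k+1}/d_k\to1/5$.

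### 4.2 The second-order condition

The proof of [1, Lemma 3] produces a unit vector $u$ with $Au=0$ and $Wu\in\operatorname{Range}(A^T)$, and rules it out by appeal to Assumption 3.5. That assumption concerns $H_k$ rather than $W$. Assumption 3.6 does not close the gap, even with exact solves.

**Example 2** Let $n=m=1$, $f=0$, and $c(x)=x^3(2-\sin(6\ln|x|))$ with $c(0)=0$. The second derivative of $c$ is Lipschitz, and $A=W=0$ at $x^*=0$. At $x_k:=\exp(-k\pi/3)$ we have $J_k=0$ and $\delta_k=c_k=2\exp(-k\pi)$.

Take $H_k=1$, $r_k=0$, $\theta=1/2$ and $\epsilon_k=\delta_k/4$. Then $\Delta w=(0,-1)$ and $F(w_k^+)=F(w_k)$, so the step is rejected. The inner iteration [1, Algorithm 2] allows any starting point. Started at $(x_{k+1},y_k)$ with penalty parameter $1$, its two stopping tests reduce to $0\le\epsilon_k/2$ and $c_{k+1}\le\theta c_{k+1}+\epsilon_k/2$. Both hold, so it returns $w_{k+1}=(x_{k+1},y_k-c_{k+1})$.

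The iterates converge, and Assumptions 3.1–3.7 and (9) hold with $\beta_1=\beta_2=1$. Yet $d_k=x_k$ converges only linearly.

Failure can also occur when the inner iteration is never called.

**Example 3** Write $x=(\xi_1,\xi_2)$ and let $f=\xi_1^2/2$, $c=\xi_1\xi_2$ and $w^*=0$. Then $A=0$ and $W=\operatorname{diag}(1,0)$. With $\sigma:=(-1)^k$, define for large $k$

$$x_k:=(\sigma k^{-2},\,k^{-1}),\qquad y_k:=\sigma(k^{-1}-k^{-3/2}),\qquad \Delta w:=w_{k+1}-w_k.$$

The sequence $\delta_k^2=k^{-5}+k^{-6}+(k^{-3}-k^{-7/2})^2$ is decreasing, so (3) holds with $\epsilon_k=10^3\delta_k$. Moreover,

$$\Delta x=-k^{-2}(2\sigma,1)+O(k^{-3}),\qquad p_k:=-\nabla_xL(x_k,y_{k+1})=-k^{-2}(2\sigma,0)+O(k^{-5/2}).$$

Set

$$H_k:=I-\frac{\Delta x\,\Delta x^T}{\|\Delta x\|^2}+\frac{p_kp_k^T}{p_k^T\Delta x}=\frac15\begin{bmatrix}6&-2\sigma\\-2\sigma&4\end{bmatrix}+o(1).$$

These matrices are bounded and uniformly positive definite, and $H_k\Delta x=p_k$ is exactly (2a). Since $(H_k-W)\Delta x=O(k^{-5/2})$, Assumption 3.6 holds with $\beta_1=1/4$. Equation (2b) defines a residual $r_k=O(k^{-3})$, while $\delta_k=\Theta(k^{-5/2})$ and $\|b_k\|=\Theta(k^{-3/2})$. Thus Assumption 3.7 and (9) both hold with $\beta_2=1/20$ for large $k$. Nevertheless, $d_k=\Theta(1/k)$.

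Although some additional hypothesis is needed, our argument covers every sequence obeying Assumptions 3.1–3.7 for which the conclusion is true.

**Proposition 1** *Under Assumptions 3.1–3.7, the conclusions of Theorem 1 hold if and only if $d_k=O(\delta_k)$.*

**Proof.** Expansion (5) always gives $\delta_k=O(d_k)$. So if $d_k=O(\delta_k)$, the conclusion of Lemma 2 holds, and that lemma was our only use of Assumption 3.8.

Conversely, suppose that the steps are eventually accepted and $d_{k+1}=o(d_k)$. Then $\Delta w\to0$, so (6) and Lemma 1 give $\|\Pi\Delta w\|=O(\delta_k)+o(d_k)$. Therefore

$$d_k\le d_{k+1}+\|\Pi\Delta w\|=O(\delta_k)+o(d_k),$$

which implies $d_k=O(\delta_k)$. □

## 5 Discussion

In [1], the error bound requires a contradiction argument along normalized sequences, followed by Hoffman's lemma. The step bound requires a singular value decomposition, a $4\times4$ block system, an elimination, and a perturbation argument for a block triangular matrix. Here Lemma 1 and one multiplication by $Q$ replace all of these. Compared with the routes through [4, 5, 8], we need no abstract convergence framework and no preliminary study of the stabilized subproblem. The stabilization term enters only as a remainder in (6) and in the formula for $Q\Delta y$.

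The summation in Theorem 1 also settles a point passed over in [1, Theorem 6]. There $\nabla^2_{xx}L(w_k)$ is replaced by $W$ at a stated cost of $O(\delta_k^2)$, although the error bound controls only the distance from $y_k$ to the multiplier set and not $\|y_k-y^*\|$. Estimate (8) keeps that term until it can be bounded. It also shows that the condition $\delta_k^{1+\beta}=o(\epsilon_k)$ of [1, Corollary 3] is unnecessary.
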